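# Learning Diffusion from Obfuscated Samples in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the time needed to learn the hyperparametric independent cascade model of Kalimeris et al. (2018). Its likelihood is non-concave once a node has two active neighbors, and the known efficient guarantees require activations of such nodes to be rare. We remove this requirement. For a constant number of active neighbors and any continuous semialgebraic link, such as the clipped linear one, we learn the activation probabilities in quasi-polynomial time. The guarantee holds on every network and for every seed distribution. It also holds for the logistic link with two active neighbors, with no lower bound on the edge probabilities.

The main theorem applies beyond diffusion. Every fixed continuous semialgebraic function of linear forms of norm at most $W$ in $\mathbb R^n$ can be learned from noisy, unbiased labels, under any distribution on the unit ball, in time $n\cdot 2^{\mathrm{polylog}(W/\epsilon)}$. This covers every ReLU network of constant size, for which the best previous bound we know is exponential in $W/\epsilon$. The proof makes rational approximation tolerate label noise, through an induction on the dimension of the set where the approximation fails.

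## 1. Introduction

Learning the independent cascade (IC) model of Kempe et al. (2003) is a convex problem when every edge has its own parameter (Netrapalli & Sanghavi, 2012), but the general sample bounds grow with the number of edges (Narasimhan et al., 2015). Kalimeris et al. (2018) proposed to write each edge probability as $\psi(\langle\theta,x_{u,v}\rangle)$. Here $\psi$ is a link function, $x_{u,v}\in[0,1]^d$ is a known feature vector, and $\theta\in[-B,B]^d$ is a global hyperparameter. For the logistic link they showed that $d$ then replaces the number of edges in the sample complexity, and they asked whether such a model can be learned efficiently.

The obstacle is the *obfuscated* samples, in which a node is activated while several of its neighbors are active. The algorithmic guarantees of Kalimeris et al. need the fraction of these samples to be of the order of the target error or smaller. Later work chooses the link so that the likelihood stays concave (Yang & Truong, 2021), or applies local search (Xiang et al., 2024).

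The same obstacle appears in the theory of neural networks, since a node with $k$ active neighbors is a network with $k$ hidden units and a random binary output. One monotone unit can be learned in polynomial time (Kalai & Sastry, 2009; Kakade et al., 2011). For several units, polynomial-time algorithms restrict the inputs, for instance to symmetric or Gaussian distributions (Goel et al., 2018; Chen et al., 2021). For arbitrary inputs the general tool is polynomial approximation (Shalev-Shwartz et al., 2011; Goel et al., 2017; Goel & Klivans, 2019). With ReLU units of norm $W$ it costs $2^{\mathrm{poly}(W/\epsilon)}$. In the diffusion model $W$ is of order $Bd$, so this is no better than exhaustive search.

**A simple example.** Take $\psi(a)=\min\{1,\max\{0,a\}\}$, and consider the samples on which a learner forecasts the value $c\in(0,1)$. With one active neighbor of score $a$, the error $\psi(a)-c$ has the sign of $a-c$. A wrong forecast therefore leaves a residual that correlates with a linear function, and the learner can correct it.

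With two neighbors the error is $g=1-(1-\psi(a))(1-\psi(b))-c$. It is within $\eta$ of a rational function $N/D$ of degree $\mathrm{polylog}(W/\eta)$, so the polynomial $N$ has the correct sign outside the band $|g|\le\eta$. This is the idea behind the quasi-polynomial algorithms for noiseless intersections of halfspaces with a margin (Beigel et al., 1995; Klivans et al., 2004; Klivans & Servedio, 2008), where the band contains no data.

With random labels, most of the data may lie in the band. The contribution $gN$ of such a point can be as negative as about $-\eta^2D$, and $D$ is larger than every fixed power of $1/\eta$. Improving the approximation only weakens this bound.

### 1.1. A Certificate Approach

The example raises three questions:

- *Can the errors in the band be suppressed?* We can multiply $N$ by a high power of a polynomial that vanishes on $\{g=0\}$. That set contains two long segments, however, and the multiplier also vanishes on their continuations, where $g$ is large.
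- *Can a learner use such a polynomial without knowing it?* The polynomial depends both on $\theta$ and on the learner's own forecast.
- *Does the method reach the logistic link?* Its level sets are not algebraic.

For the first question, the set on which the multiplier vanishes has smaller dimension. We solve the problem there by induction and add the two solutions. This produces a polynomial $P$ of polylogarithmic degree with $gP\ge|g|-\epsilon$ everywhere (Theorem 1), which is the new ingredient of the paper. The descent in dimension is modeled on pasting arguments for the exact separation of semialgebraic sets (Andradas et al., 1996).

For the second question we use defensive forecasting (Vovk et al., 2005), which decorrelates the residuals from test functions that may depend on the forecast. That such calibration can force accuracy is a known principle (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023). Combined with Theorem 1, it gives one algorithm for all the models in this paper (Theorem 2 and Corollaries 1 and 2).

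We answer the third question for two active neighbors (Theorem 3). For three or more, our logistic bound depends on how close the edge probabilities are to $0$ and $1$. Appendix A discusses this and the other limits of the results.

## 2. The Hyperparametric Model

**Independent cascade model.** A seed set of a directed graph is active at time $0$. A node that becomes active has one chance, in the next step, to activate each inactive out-neighbor. The attempt along $(u,v)$ succeeds with probability $p_{u,v}$, independently of all other attempts.

**Hyperparametrization.** We assume that $p_{u,v}=\psi(\langle\theta,x_{u,v}\rangle)$ for an unknown $\theta\in[-B,B]^d$, with $B\ge1$ and $d\ge2$. We call $\psi:\mathbb R\to[0,1]$ a *semialgebraic link* if $\psi$ or $-\ln(1-\psi)$ is a continuous semialgebraic function (Appendix B). Examples are the clipped linear link, $1-e^{-\max\{a,0\}}$, $\frac12+\frac{a}{2\sqrt{1+a^2}}$, and every continuous spline with finitely many pieces. We write $\sigma(a)=1/(1+e^{-a})$ for the logistic link.

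**Samples.** A sample $((X,v),y)$ consists of the set $X$ of newly active nodes, an inactive node $v$, and the indicator $y$ that $v$ is activated next. If $u_1,\dots,u_k$ are the in-neighbors of $v$ in $X$, then $y$ has mean

$$f(X,v)=1-\prod_{j=1}^k\big(1-\psi(\langle\theta,x_{u_j,v}\rangle)\big).$$

We assume $1\le k\le\Delta$. The samples may be i.i.d. from an arbitrary distribution $\mathcal D$ with this conditional mean. They may also be all the samples of a sequence of cascades, listed in order of time. In both cases $y$ has mean $f(X,v)$ given $(X,v)$ and the earlier samples.

**Learning a multi-index model.** We work in a more general setting. Fix a continuous semialgebraic function $F:\mathbb R^k\to\mathbb R$, and let $W\ge2$. The target is

$$f(\xi)=\varphi\big(F(\langle w_1,\xi\rangle,\dots,\langle w_k,\xi\rangle)\big),\qquad \xi\in\mathbb R^n,\ \|\xi\|_2\le1. \tag{1}$$

The vectors $w_j$ are unknown and have norm at most $W$. The function $\varphi:\mathbb R\to[0,1]$ is unknown, nondecreasing and $W$-Lipschitz.

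In round $t$ the learner sees an input $\xi_t$, which may depend arbitrarily on the past, and forecasts $q_t\in[0,1]$. It then sees a label $y_t\in[0,1]$ whose conditional mean is $f(\xi_t)$. Its *online error* after $m$ rounds is $\frac1m\sum_t|q_t-f(\xi_t)|$. When the examples are i.i.d., it also outputs a predictor $\hat f$, whose *batch error* is $\mathbb E_\xi|\hat f(\xi)-f(\xi)|$.

## 3. Learning a Hyperparametric Model

This section proves our main result, Theorem 2. It says that both errors fall below $\epsilon$ after $2^{\mathrm{polylog}(W/\epsilon)}$ rounds, whatever the inputs are.

### 3.1. Running Time via Sign Certificates

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients, and let

$$\operatorname{size}(P)=\max\{1,\ \deg P,\ \ln\|P\|\}.$$

The norm is submultiplicative. On the cube $[-1,1]^k$ we have $|P|\le\|P\|$, and $P$ is Lipschitz with constant $\|P\|\deg P$.

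**Definition 1.** A polynomial $P$ is an *$\epsilon$-certificate* for a function $g$ on a set $S$ if $gP\ge|g|-\epsilon$ on $S$.

A certificate need not approximate the sign of $g$. It may be very large wherever its sign is correct.

**Theorem 1 (Sign Certificates).** *Let $S\subseteq[-1,1]^k$ be a compact semialgebraic set of dimension at most $s$, and let $g:S\to\mathbb R$ be continuous and semialgebraic. There is a constant $K$ such that, for every $\epsilon\in(0,1/2]$, the function $g$ has an $\epsilon$-certificate on $S$ of size at most $K(\ln\frac1\epsilon)^{3^s}$.*

The proof is in Section 3.2. The next lemma, proved in Section 4, turns certificates into a learning guarantee. Write $z(\xi)=(\langle w_j,\xi\rangle/W)_{j\le k}\in[-1,1]^k$.

**Lemma 1.** *Let $f$ be any target with values in $[0,1]$, and let $\epsilon,\delta\in(0,1/2]$. Suppose that for every $c\in[0,1]$ there is a polynomial $P_c$ of size at most $r$ such that*

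$$(f(\xi)-c)\,P_c(z(\xi))\ge|f(\xi)-c|-\epsilon$$

*for every input $\xi$ that can occur. Then, with probability at least $1-\delta$, the algorithm of Section 4 has online error at most*

$$2\epsilon+\frac{21\,e^{4r}}{\epsilon}\sqrt{\frac{\ln(2/\delta)}{m}}.$$

*For i.i.d. examples its batch error obeys the same bound.*

*Suppose instead that each input comes with one of $\Delta$ types, and that each type has its own target satisfying the hypothesis. Then running one copy of the algorithm per type gives these bounds with the second term multiplied by $\Delta$.*

**Theorem 2 (Quasi-Polynomial Learning).** *For every continuous semialgebraic $F:\mathbb R^k\to\mathbb R$ there is a constant $K$ with the following property. Let $f$ have the form (1), let $\epsilon,\delta\in(0,1/2]$, and let*

$$m\ \ge\ \exp\!\Big(K\big(\ln\tfrac W\epsilon\big)^{3^{k+2}}\Big)\ln\tfrac1\delta .$$

*With probability at least $1-\delta$, the algorithm of Section 4 has online error at most $\epsilon$. For i.i.d. examples it also has batch error at most $\epsilon$. It uses $\tilde O(nm^2)$ arithmetic operations.*

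*Proof.* We first place all scales $W$ and all levels $c$ in one compact family. By Fact 1 in Appendix B there is an integer $b\ge1$ such that $|F|\le W^b$ on $[-W,W]^k$ for every $W\ge2$. On $[-1,1]^k\times[-1,1]\times[0,\frac12]$ define

$$g(z,u,\omega)=\omega^{b+1}F(z/\omega)-\omega u\quad(\omega>0),\qquad g(z,u,0)=0 .$$

This function is semialgebraic. It is continuous because $|g|\le2\omega$, and it depends only on $F$. Theorem 1 gives an $\epsilon W^{-b-2}/3$-certificate $P$ for $g$, of size $O((\ln\frac W\epsilon)^{3^{k+2}})$.

Fix $c\in[0,1]$, and let $I$ be the interval $F([-W,W]^k)$. If $c\notin\varphi(I)$, then $f-c$ has constant sign, and we take $P_c=\pm1$. Otherwise $c=\varphi(c')$ for some $c'\in I$, and we set

$$P_c(z)=P(z,\ c'W^{-b},\ 1/W).$$

This substitution does not increase the size. It turns $g$ into $W^{-b-1}(F(Wz)-c')$, so

$$(F(Wz)-c')\,P_c(z)\ \ge\ |F(Wz)-c'|-\frac{\epsilon}{3W}.$$

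At each point, $f-c=\kappa\,(F-c')$ for some $\kappa\in[0,W]$, since $\varphi$ is nondecreasing and $W$-Lipschitz. Multiplying the inequality by $\kappa$ gives the hypothesis of Lemma 1 with accuracy $\epsilon/3$. For large enough $K$, the second term of that lemma is at most $\epsilon/3$. The operation count is given in Section 4. □

**Corollary 1 (Diffusion).** *Fix $\Delta$ and a semialgebraic link. On every network, for all features and seeds,*

$$m=\exp\!\Big(O\big((\ln\tfrac{Bd}{\epsilon})^{3^{\Delta+2}}\big)\Big)\ln\tfrac1\delta$$

*samples and $\tilde O(dm^2)$ operations give online error at most $\epsilon$, with probability at least $1-\delta$. For i.i.d. samples they also give a predictor whose expected log-likelihood is within $\epsilon$ of that of the best hyperparameter.*

*Proof.* Let the type of a sample be its number $k$ of active in-neighbors. Put $\xi=(x_{u_1,v},\dots,x_{u_k,v})/\sqrt{\Delta d}$. Let $w_j$ equal $\sqrt{\Delta d}\,\theta$ on block $j$ and zero elsewhere, so that we may take $W=Bd\sqrt\Delta$.

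If $\psi$ is semialgebraic, take $F(a)=1-\prod_j(1-\psi(a_j))$ and let $\varphi$ clip to $[0,1]$. Otherwise take $F(a)=-\sum_j\ln(1-\psi(a_j))$ and $\varphi(u)=1-e^{-\max\{u,0\}}$. The proof of Theorem 2 supplies certificates for each type, and Lemma 1 bounds both errors.

For the log-likelihood, run the algorithm to batch error $\epsilon^2/64$. Output $\tilde f=(1-\kappa)\hat f+\kappa/2$ with $\kappa=\epsilon/4$. The true hyperparameter maximizes the expected log-likelihood, and the gap to it is

$$\mathbb E\,\mathrm{KL}(f\,\|\,\tilde f)\le\mathbb E\frac{(f-\tilde f)^2}{\tilde f(1-\tilde f)}\le\frac4\kappa\Big(2\,\mathbb E|f-\hat f|+\frac{\kappa^2}2\Big)\le\epsilon .\qquad\square$$

These bounds do not depend on the size of the network, and every activation may be obfuscated.

**Corollary 2 (Neural Networks).** *Fix a feedforward architecture of any depth, with continuous piecewise polynomial activations such as the ReLU. Suppose that its first-layer weight vectors have norm at most $W$, and that its other weights and its biases have magnitude at most $W$. Let the labels lie in $[0,1]$, with conditional mean equal to the output of the network or to the logistic function of that output. Then the network can be learned to error $\epsilon$, under every distribution on the unit ball of $\mathbb R^n$, in time $n\cdot2^{\mathrm{polylog}(W/\epsilon)}\cdot\mathrm{polylog}(1/\delta)$.*

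*Proof.* Replace $\xi$ by $(\xi,1)/\sqrt2$. Every first-layer score, and every remaining weight or bias, is now a linear form of norm at most $\sqrt2W$. The output is a fixed continuous semialgebraic function of these forms, so Theorem 2 applies. □

### 3.2. Constructing the Certificates

A *max-min polynomial* is a function obtained from finitely many polynomials by taking maxima and minima. We need the following consequence of Newman's (1964) construction, proved in Appendix C.

**Lemma 2.** *Fix a max-min polynomial $H$. For every $\eta\in(0,1/2]$ there are polynomials $N,D$ of size $O(\ln^3\frac1\eta)$ such that $D\ge1$ and $|N/D-H|\le\eta$ on $[-1,1]^k$.*

*Proof of Theorem 1.* We use induction on $s$. All constants may depend on $g$ and $S$, but not on $\epsilon$. If $s=0$, then $S$ is finite, and a polynomial interpolating $\operatorname{sgn}g$ works for every $\epsilon$.

Let $s\ge1$. Let $A^+$ and $A^-$ be the closures of $\{x\in S:g(x)>0\}$ and $\{x\in S:g(x)<0\}$. If either is empty, a constant $\pm1$ is a certificate. Assume that both are nonempty.

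**Step 1: the exceptional set.** The function $g$ vanishes on $Z=A^+\cap A^-$. Hence $Z\subseteq A^+\setminus\{g>0\}$, and by Fact 2 both $Z$ and its Zariski closure have dimension less than $s$. Let $Y_0\ge0$ be a polynomial whose zero set is this Zariski closure, with $Y_0=1$ if $Z$ is empty. Put $S'=S\cap\{Y_0=0\}$.

By Fact 3 there is a max-min polynomial $h$ with $A^+=\{h\ge0\}$. We have $h<0$ wherever $g<0$, so $h\le0$ on $A^-$. A zero of $h$ in $A^-$ belongs to $Z$, and is therefore a zero of $Y_0$. Fact 4, applied on $A^-$, gives an integer $\nu\ge1$ and a constant $C>0$ with $Y_0^\nu\le-Ch$ there.

Set $Y=Y_0^\nu/(2C)$ and $H=h+Y$. Then $H$ is a max-min polynomial, $S'=S\cap\{Y=0\}$, and

$$H\ge Y\ \text{ on }A^+,\qquad H\le-Y\ \text{ on }A^- . \tag{2}$$

None of these objects depends on $\epsilon$.

**Step 2: a certificate near the exceptional set.** By induction, $g$ has an $\epsilon/4$-certificate $P'$ on $S'$. Take $P'=0$ if $S'$ is empty. Put

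$$r=\operatorname{size}(P')+\ln\tfrac1\epsilon=O\big((\ln\tfrac1\epsilon)^{3^{s-1}}\big).$$

We claim that for a large enough constant $K_1\ge1$, and $\gamma=e^{-K_1r}$,

$$gP'\ge|g|-\epsilon/2\qquad\text{on } S\cap\{Y\le\gamma\}. \tag{3}$$

If $S'$ is empty, then $Y$ has a positive minimum on $S$, and the claim is vacuous for large $K_1$.

Otherwise consider the pairs $(x,x')\in S\times S'$ in which $x'$ is a nearest point of $S'$ to $x$. They form a compact semialgebraic set, on which $Y(x)=0$ implies $x=x'$. Fact 4 gives constants $C',\alpha>0$ such that

$$\|x-x'\|_2+|g(x)-g(x')|\le C'\,Y(x)^\alpha$$

for all such pairs. On the cube, $P'$ is bounded by $e^r$ and is $re^r$-Lipschitz. If $Y(x)\le\gamma$, the values of $gP'-|g|$ at $x$ and $x'$ therefore differ by $O(re^r\gamma^\alpha)$. Since $\epsilon\ge e^{-r}$, this is at most $\epsilon/4$ for large $K_1$. This proves (3).

**Step 3: the sign away from the exceptional set.** Apply Lemma 2 to $H$ with accuracy $\gamma^2$. The numerator $N$ has size $O(r^3)$. By (2), wherever $g\neq0$ we have $\operatorname{sgn}(g)\,N\ge D\,(Y-\gamma^2)$. Since $D\ge1$ and $\gamma\le1/2$, it follows that on $S$

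$$gN\ge0\ \text{ if }Y\ge\gamma^2,\qquad gN\ge\tfrac\gamma2|g|\ \text{ if }Y\ge\gamma. \tag{4}$$

**Step 4: pasting.** Let $M=1+\|P'\|$, and define

$$P=P'+\frac{2M}{\gamma}\Big(\frac Y\gamma\Big)^{J}N .$$

Here $J$ is the least positive integer with $2M\gamma^{J-1}\|N\|\max_S|g|\le\epsilon/2$. Since $\gamma\le e^{-r}$, we have $J=O(r^2)$. We check the certificate inequality in three ranges of $Y$.

- If $Y\ge\gamma$, then (4) gives $gP\ge-\|P'\|\,|g|+M|g|=|g|$.
- If $\gamma^2\le Y\le\gamma$, then (4) and (3) give $gP\ge gP'\ge|g|-\epsilon/2$.
- If $Y\le\gamma^2$, then $(Y/\gamma)^J\le\gamma^J$. The choice of $J$ and (3) give $gP\ge gP'-\epsilon/2\ge|g|-\epsilon$.

Finally, $\operatorname{size}(P)=O(r+Jr+r^3)=O(r^3)=O((\ln\frac1\epsilon)^{3^s})$. □

## 4. Algorithms

We use defensive forecasting (Vovk et al., 2005) with a product of two kernels. The kernel on inputs is that of Shalev-Shwartz et al. (2011), and the kernel on forecasts is a Sobolev kernel. In round $t$, define

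$$S_t(q)=\sum_{i<t}(y_i-q_i)\,\frac{1+\min\{q,q_i\}}{2-\langle\xi_t,\xi_i\rangle},\qquad q\in[0,1].$$

The forecast is chosen as follows:

1. If $S_t(0)\le0$, forecast $q_t=0$.
2. Otherwise, if $S_t(1)\ge0$, forecast $q_t=1$.
3. Otherwise, use bisection to find $q_t$ with $|S_t(q_t)|\le1$.

The function $S_t$ is $t$-Lipschitz, so $O(\log t)$ bisection steps suffice. Let $h_t(\xi)$ be the forecast that round $t$ would make on input $\xi$, and output $\hat f=\frac1m\sum_th_t$. Training takes $\tilde O(nm^2)$ operations, and so does one evaluation of $\hat f$. The rule uses no knowledge of $F$, $\varphi$ or $W$.

*Proof of Lemma 1.* Consider the Hilbert space feature maps

$$\Phi(\xi)=\big(2^{-(i+1)/2}\xi^{\otimes i}\big)_{i\ge0},\qquad\Psi(q)=\big(1,\mathbf 1_{[0,q]}\big)\in\mathbb R\oplus L^2[0,1].$$

Their kernels are $1/(2-\langle\xi,\xi'\rangle)\le1$ and $1+\min\{q,q'\}\le2$. Let

$$M_t=\sum_{i\le t}(y_i-q_i)\,\Psi(q_i)\otimes\Phi(\xi_i).$$

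In each of the three cases, $(y_t-q_t)S_t(q_t)\le1$. Hence

$$\|M_t\|^2\le\|M_{t-1}\|^2+2(y_t-q_t)S_t(q_t)+2\le\|M_{t-1}\|^2+4,$$

and $\|M_m\|\le2\sqrt m$ on every sequence of examples.

Next we assemble the certificates into one test function. Put $\Lambda=e^{2r}$. A monomial of degree $i$ in $z(\xi)$ is the inner product of $\xi^{\otimes i}$ with a tensor of norm at most $1$. Thus $P_c(z(\xi))=\langle v_c,\Phi(\xi)\rangle$ for a vector $v_c$ of norm at most $2^{(r+1)/2}e^r\le\Lambda$.

Let $G=\lceil2\Lambda/\epsilon\rceil\le3\Lambda/\epsilon$. Let $v(q)$ interpolate linearly between the vectors $v_c$ for $c\in\{0,1/G,\dots,1\}$, and set $V(\xi,q)=\langle v(q),\Phi(\xi)\rangle$. Then $|V|\le\Lambda$.

Replacing $c$ by a value $q$ within $1/G$ of it changes $(f-c)P_c-|f-c|$ by at most $(\Lambda+1)/G\le\epsilon$. Averaging over the two grid points adjacent to $q$ gives

$$(f(\xi)-q)\,V(\xi,q)\ge|f(\xi)-q|-2\epsilon. \tag{5}$$

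Since $v(q)=v(0)+\int_0^qv'$, the value $V(\xi,q)$ is the inner product of $\Psi(q)\otimes\Phi(\xi)$ with the vector $(v(0),v')$. This vector has norm at most $\Lambda+2\Lambda G\le9\Lambda^2/\epsilon$. By the Cauchy–Schwarz inequality,

$$\sum_t(y_t-q_t)\,V(\xi_t,q_t)\le\frac{18\Lambda^2}{\epsilon}\sqrt m . \tag{6}$$

The terms $(f(\xi_t)-y_t)V(\xi_t,q_t)$ are martingale differences bounded by $\Lambda$. By Azuma's inequality, their sum is at most $\Lambda\sqrt{2m\ln(2/\delta)}$ with probability at least $1-\delta/2$. Adding this to (6) and using (5) gives

$$\sum_t|f(\xi_t)-q_t|\le2\epsilon m+\frac{18\Lambda^2}\epsilon\sqrt m+\Lambda\sqrt{2m\ln(2/\delta)} .$$

For i.i.d. examples, the terms $\mathbb E_\xi|h_t(\xi)-f(\xi)|-|q_t-f(\xi_t)|$ are martingale differences bounded by $1$. A second use of Azuma's inequality, together with convexity, shows that the batch error exceeds the online error by at most $\sqrt{2\ln(2/\delta)/m}$, with probability at least $1-\delta/2$. Both stated bounds follow.

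With $\Delta$ types, (6) holds on the rounds of each type, with that type's test function. Sum these inequalities, and apply Azuma's inequality to the whole sequence as before. □

## 5. The Logistic Link

The logistic link is not semialgebraic, so we construct its certificates directly. Part (b) below is ordinary polynomial approximation, included for comparison. Part (a) also covers edge probabilities as small as $e^{-Bd}$, for which part (b) gives only an exponential bound.

**Theorem 3.** *For $\psi=\sigma$, the conclusions of Corollary 1 hold with $m=\exp(L^{O(1)})\ln\frac1\delta$ samples and $\mathrm{poly}(m)$ operations in each of the following cases:*

*(a) $\Delta\le2$, and $L=\ln(Bd/\epsilon)$.*

*(b) $\Delta$ is arbitrary, all edge probabilities lie in $[\lambda,1-\lambda]$, and $L=\Delta+\ln(Bd/(\lambda\epsilon))$.*

Part (a) rests on a substitute for the multiplier of Section 3.2. Its construction is in Appendix C.

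**Lemma 3.** *Let $W\ge2$, $\epsilon\in(0,\frac12]$ and $c\in[\frac\epsilon2,1-\frac\epsilon2]$. Let $g(a,b)=1-\sigma(-a)\sigma(-b)-c$. There are a number $\eta\in(0,\epsilon/4]$ and polynomials $U,N,D$ of size $(\ln\frac W\epsilon)^{O(1)}$ such that, on $[-W,W]^2$:*

1. *$U\ge0$ everywhere, $U\ge1$ where $g\le-\epsilon/2$, and $U\le1/2$ where $|g|\le\eta$;*
2. *$D\ge1$ and $|N/D-g|\le\eta$.*

*Proof of Theorem 3.* Encode the samples as in Corollary 1. It suffices to give $\epsilon$-certificates of size $L^{O(1)}$ for $g=f-c$, as polynomials in the scores. Indeed, the substitution $a=Wz$ multiplies the size by $O(\ln W)$, and Lemma 1 then applies as before.

If $c<\epsilon/2$ take $P=1$, and if $c>1-\epsilon/2$ take $P=-1$. Assume from now on that $c$ lies between these values.

(a) For one active neighbor, take $P=(a-\sigma^{-1}(c))/\epsilon$. It has the sign of $g$, and $|P|\ge1$ whenever $|g|\ge\epsilon$.

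For two active neighbors, take

$$P=1+\frac8\epsilon\,U^JN,$$

where $J=L^{O(1)}$ is large enough that $\frac8\epsilon2^{-J}|N|\le1$ on $[-W,W]^2$. There are three cases.

- If $g\le-\epsilon/2$, then $N\le-\epsilon/4$ and $U\ge1$, so $P\le-1$.
- If $g>-\epsilon/2$ and $|g|>\eta$, then $gN\ge0$, so $gP\ge g\ge|g|-\epsilon$.
- If $|g|\le\eta$, then $|P|\le2$, so $gP\ge|g|-3\eta$.

(b) Let

$$G=\prod_j(1+e^{a_j})-\frac1{1-c}=\frac{g}{(1-f)(1-c)},$$

so that $gG\ge g^2$. The scores satisfy $|a_j|\le\ln\frac1\lambda$. Replace each exponential by its Taylor polynomial of degree $O(\Delta\ln\frac1\lambda+\ln\frac1\epsilon)$. This gives a polynomial $T$ of size $L^{O(1)}$ with $|T-G|\le\epsilon^2/4$. Then $P=2T/\epsilon$ satisfies $gP\ge2g^2/\epsilon-\epsilon/2\ge|g|-\epsilon$. □

## A. The Guarantees, Discussion

With the clipped linear link, and the features of different neighbors placed in disjoint blocks, the model expresses every union of $\Delta$ halfspaces with a margin. This has two consequences.

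First, a bound polynomial in $Bd/\epsilon$ for $\Delta=2$ would learn intersections of two margin halfspaces in polynomial time. That is a long-standing open problem even without noise (Diakonikolas et al., 2025). Second, polynomial time is impossible for $\Delta=\omega(1)$ under the local pseudorandom generator assumption of Daniely & Vardi (2021). We prove no lower bound for constant $\Delta$, and we have not optimized the exponent $3^{\Delta+2}$.

We assume that the labels have the conditional mean prescribed by the model. Theorem 2 is unlikely to have an agnostic analogue. Under the subexponential hardness of Learning With Errors, agnostically learning even one ReLU takes time exponential in a power of $1/\epsilon$ (Diakonikolas et al., 2023).

Our learner outputs activation probabilities rather than a hyperparameter. It also uses quasi-polynomially many samples, whereas polynomially many suffice with unbounded computation. Finally, for the logistic link with $\Delta\ge3$, we do not know how to remove $\lambda$ from Theorem 3.

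## B. Definitions

A subset of $\mathbb R^k$ is *semialgebraic* if it is a finite Boolean combination of sets $\{R>0\}$, where $R$ is a real polynomial. A function is semialgebraic if its graph is. Sets defined from semialgebraic sets by first-order formulas, such as closures and sets of nearest pairs, are again semialgebraic. The *Zariski closure* of a set is the smallest real algebraic set containing it. It is the zero set of a single sum of squares of polynomials.

We use four facts from Chapter 2 of Bochnak et al. (1998).

**Fact 1 (Growth).** A continuous semialgebraic function on $\mathbb R^k$ is bounded in absolute value by a polynomial in $\|x\|_2$.

**Fact 2 (Dimension).** A nonempty semialgebraic set $A$ has the same dimension as its Zariski closure, and $\dim(\overline A\setminus A)<\dim A$. Semialgebraic sets of dimension zero are finite.

**Fact 3 (Finiteness theorem).** A closed semialgebraic set can be written as $\bigcup_i\bigcap_j\{R_{ij}\ge0\}$ for finitely many polynomials $R_{ij}$. It therefore equals $\{\max_i\min_jR_{ij}\ge0\}$.

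**Fact 4 (Łojasiewicz inequality).** Let $u,v$ be continuous semialgebraic functions on a compact semialgebraic set. If $v$ vanishes wherever $u$ does, then $|v|^\nu\le C|u|$ for some integer $\nu\ge1$ and some $C>0$.

## C. Omitted Proofs, Sections 3 and 5

*Proof of Lemma 2.* Write $H$ as a formula with $b$ binary maximum and minimum gates, applied to polynomials $R_1,\dots,R_l$. After scaling by a constant, we may assume $|R_i|\le1/2$ on the cube. Let $n=\lceil\log_2\frac1\eta\rceil$, and define

$$Q(t)=\prod_{i=0}^n(1+2^it)^{2n},\qquad\pi(t)=\frac{Q(t)}{Q(t)+Q(-t)}.$$

The polynomial $Q$ is nonnegative and has size $O(n^3)$. The denominator of $\pi$ is at least $1$, and $\pi(t)+\pi(-t)=1$.

For $t\in[\eta,1]$, some $i\le n$ has $2^it\in[1,2]$. The ratio $|1-2^it|/(1+2^it)$ is at most $1/3$ for this $i$, and at most $1$ for every other $i$. Hence $\pi(-t)\le9^{-n}\le\eta$.

Fix a point of the cube. Independently for each pair $i<j$, declare $R_i$ larger than $R_j$ with probability $\pi(R_i-R_j)$, and smaller otherwise. Evaluate the formula according to these declarations. The result is one of the values $R_i$.

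With probability at least $1-l^2\eta$, every pair that differs by at least $\eta$ is ordered correctly. In that event each gate adds at most $\eta$ to the error. In any event the error is at most $1$. The expected result is therefore within $(b+l^2)\eta$ of $H$.

This expectation is a sum over a constant number of possible declarations. It equals $N/D$, where

$$D=\prod_{i<j}\big(Q(R_i-R_j)+Q(R_j-R_i)\big)\ge1,$$

and both $N$ and $D$ have size $O(n^3)$. Dividing $\eta$ by a constant completes the proof. □

*Proof of Lemma 3.* Set

$$L=\ln\tfrac W\epsilon,\qquad\rho=(\epsilon/W)^{10},\qquad\ell=KL^3,\qquad\eta=e^{-\ell},\qquad\tau=\sigma^{-1}(c).$$

Here $K$ is a large absolute constant. In particular $\eta\le\rho$ and $|\tau|\le\ln\frac2\epsilon\le\ell/2-1$. On the box we have $|\tau-a|,|\tau-b|\le W/\epsilon$.

Write $f=g+c$. We use three elementary relations:

$$\max\{\sigma(a),\sigma(b)\}\le f\le\sigma(a)+\sigma(b), \tag{7}$$

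$$|\sigma(t)-c|\ge\tfrac\epsilon{12}\min\{|t-\tau|,1\}, \tag{8}$$

$$G:=(1+e^a)(1+e^b)-\frac1{1-c}=\frac g{(1-f)(1-c)}. \tag{9}$$

Relation (8) follows from $\sigma'(t)\ge e^{-|t-\tau|}\sigma'(\tau)$ and $\sigma'(\tau)\ge\epsilon/4$.

**The multiplier.** Sachdeva & Vishnoi (2014, Theorem 4.1) show that $e^{-t}$ can be approximated within $\beta$ on $[0,A]$ by a polynomial of degree

$$O\Big(\sqrt{\max\{A,\ln\tfrac1\beta\}\,\ln\tfrac1\beta}\Big).$$

Hence there is a polynomial $E$ of degree $n=O(\sqrt{\ell L})$ with $|E(t)-e^t|\le\rho$ on $[-\ell,\tau+1]$. It is bounded by $O(1/\epsilon)$ on $[\tau,\tau+1]$. Lagrange interpolation at equally spaced points of that interval gives $\|E\|\le e^{O(nL)}$, and so $|E|\le e^{O(nL)}$ on $[-W,W]$. These implied constants do not depend on $K$.

Let $T=(1+E(a))(1+E(b))-\frac1{1-c}$. Since $e^{\tau+1}\le2e/\epsilon$, we have $|T-G|\le15\rho/\epsilon$ on $[-\ell,\tau+1]^2$. With $j=\lceil10L\rceil$, define

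$$U=\epsilon^{-6}(\tau-a)^2(\tau-b)^2\Big(T^2+(a/\ell)^{2j}+(b/\ell)^{2j}\Big).$$

This polynomial is nonnegative and has size $L^{O(1)}$.

Suppose first that $g\le-\epsilon/2$. By (7), and because $\sigma$ is $\frac14$-Lipschitz, we have $a,b\le\tau-2\epsilon$. If $a,b\ge-\ell$, then (9) gives $|T|\ge\epsilon/2-15\rho/\epsilon\ge\epsilon/4$. Otherwise the last factor of $U$ is at least $1$. In both cases

$$U\ge\epsilon^{-6}\cdot16\epsilon^4\cdot\epsilon^2/16=1.$$

Suppose next that $|g|\le\eta$. Then (7) and (8) give $a,b\le\tau+1$, and (9) gives $|G|\le8\eta/\epsilon^2$.

If $a,b\ge-\ell/2$, then $|a|,|b|\le\ell/2$ and $|T|\le23\rho/\epsilon^2$. Using $W/\epsilon\ge4$, we get

$$U\le(W/\epsilon)^{10}\big(529\rho^2\epsilon^{-4}+2\cdot4^{-j}\big)\le\tfrac12 .$$

Otherwise we may assume, by symmetry, that $b<-\ell/2$. Then (7) gives $|\sigma(a)-c|\le2e^{-\ell/2}$, and (8) gives $|\tau-a|\le24e^{-\ell/2}/\epsilon$. The other factors of $U$ are at most $e^{O((n+j)L)}$. Therefore

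$$U\le\exp\big(-KL^3+O(\sqrt K\,L^3)\big)\le\tfrac12$$

for large $K$. This proves part 1.

**The rational function.** Let $\ell'=\ell+3$, and let $\bar t$ denote $t$ clipped to $[-\ell',\ell']$. Apply Lemma 2 to the function $\max\{\min\{z,u\},-u\}$, and substitute $z=t/(W+\ell')$ and $u=\ell'/(W+\ell')$. After rescaling, we obtain a rational function $R=N_0/D_0$ with $D_0\ge1$ and $|R(t)-\bar t|\le\eta/4$ on $[-W,W]$. Both $N_0$ and $D_0$ have size $L^{O(1)}$.

Let $E_0$ be a Taylor polynomial of $e^t$, of even degree $n_0=O(\ell)$, that is within $\eta/8$ of $e^t$ on $[-\ell'-1,\ell'+1]$. It is positive because its degree is even. Thus $1/(1+E_0(R(t)))$ lies in $[0,1]$, and it differs from $\sigma(-t)$ by at most

$$\eta/8+\eta/16+e^{-\ell'}\le\eta/2.$$

Multiplying its numerator and denominator by $D_0^{n_0}$ gives polynomials of size $L^{O(1)}$, with denominator at least $1$. Take the product of these approximations at $t=a$ and $t=b$, and subtract it from $1-c$. The result is the function $N/D$ of part 2. □
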